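\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}

\title{Positive/Negative Feedback Without a Control Direction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Berger, Ilchmann and Ryan have shown that a feedback and its negative both
steer a perturbed scalar system to zero, with bounded input, if the system
satisfies a high-gain condition in each of two directions. We show that high
gain can be dispensed with. In any dimension, it suffices that a given Lyapunov
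candidate can be made to decrease by locally bounded inputs, robustly with
respect to bounded perturbations. The feedback is explicit and memoryless, and
contains one tuning function, which must grow fast enough for the system at
hand. For scalar systems and measurable perturbations the condition is also
necessary: if any continuous feedback succeeds, then so does ours, suitably
tuned, with either polarity. One elementary formula serves all such scalar
systems that are semialgebraic, whereas no continuous feedback serves all that
are merely continuous.
\end{abstract}

\section{Nonlinear system}\label{sec:sys}
Let $G\colon\R^q\times\R^n\times\R^m\to\R^n$ be continuous, and consider
\begin{equation}\label{sys}
\dot x(t)=G(p(t),x(t),u(t)),\quad x(0)=x^0\in\R^n,
\end{equation}
where the perturbation $p\colon\R_{\ge0}\to\R^q$ is measurable and bounded.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the maximum norm
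on $\R^m$. The letter $P$ always denotes a non-empty compact subset of $\R^q$.

A \emph{polarity} is a piecewise constant function $\eta$ on $\R_{\ge0}$ whose
values are diagonal $m\times m$ matrices with diagonal entries $\pm1$, and
whose discontinuities are at least $\tau$ apart for some \emph{dwell time}
$\tau>0$. We study feedbacks $u(t)=\eta(t)h(t,x(t))$ with $h$ continuous. The
constant polarities $\pm I$ give a feedback and its reversal. Solutions are
understood in the sense of Carath\'eodory. They exist and have maximal
extensions, and the graph of a maximal solution lies in no compact subset of
the (relatively open) domain of $h$. The \emph{control objective} is that
of~\cite{BIR25}, extended to measurable $p$: for all $x^0$ and $p$, every
maximal solution is global, tends to zero, and has bounded input.

For $n=m=1$, Berger, Ilchmann and Ryan~\cite{BIR25} call $\eta_0\in\{-1,+1\}$
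a \emph{control direction} if each compact set $K$ of pairs $(\rho,\xi)$ admits
$v^*\in(0,1)$ with
\[
\sup_{s\ge0}\ \min\{wG(\rho,\xi,\eta_0sw)\mid(\rho,\xi)\in K,\ v^*\le|w|\le1\}
=+\infty .
\]
They prove that a funnel feedback, with sign matched to $\eta_0$, then achieves
the objective for continuous $p$. Hence both signs succeed if both are control
directions. Taking $w=-e$, we see that a control direction entails
\begin{equation}\label{high}
\inf_{v\in\R}\ \max_{(\rho,\xi)\in K}eG(\rho,\xi,v)=-\infty
\quad\text{for $e=\pm1$ and all compact $K$.}
\end{equation}
Thus the input must be able to move the state arbitrarily fast either way, as
it can in the linear case $\dot x=ax+bu$, $b\ne0$. The linear case also has a
more modest feature: at $\xi\ne0$ the input $v=-(a+1)\xi/b$ makes $|x|$
decrease, and this input is bounded on bounded sets. We retain only the latter
feature.

By a \emph{candidate} we mean a continuous, proper function
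$V\colon\R^n\to\R_{\ge0}$ which vanishes exactly at $0$ and is continuously
differentiable elsewhere. For $\xi\neq0$, put
$D(\rho,\xi,v):=\langle\nabla V(\xi),G(\rho,\xi,v)\rangle$.

\begin{defn}\label{def:descent}
A candidate $V$ is a \emph{descent function} for \eqref{sys} if, for every $P$
and $r>0$, there exists $R\ge0$ such that
\begin{equation}\label{descent}
\min_{\|v\|\le R}\ \max_{\rho\in P}D(\rho,\xi,v)<0
\quad\text{whenever }0<V(\xi)\le r .
\end{equation}
\end{defn}

This is a variant of the notion of a control Lyapunov function~\cite{Art}.
By~\eqref{high}, a system with a control direction has the descent function
$|\cdot|$. However, Definition~\ref{def:descent} also admits systems in which
$G$ is bounded, or all large inputs are harmful, or the useful inputs are
confined to narrow windows that vary with the state. The next fact expresses
the definition quantitatively.

\begin{prop}\label{prop:gauge}
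Let $V$ be a descent function. For every $P$ there is a non-decreasing function
$\Gamma\colon[1,\infty)\to[1,\infty)$, called a \emph{gauge}, such that the
following hold for all $r\ge1$.
\begin{itemize}
\item[\rm(G1)] $|G(\rho,\xi,v)|\le\Gamma(r)$ if $\rho\in P$, $V(\xi)\le r$ and
$\|v\|\le r$.
\item[\rm(G2)] If $1\le b\le r$ and $1/r\le V(\xi)\le b$, then there exists $v$
with $\|v\|\le\Gamma(b)$ such that, for $\delta=1/\Gamma(r)$,
\begin{equation}\label{margin}
\rho\in P,\ \ |\xi'-\xi|\le\delta,\ \ \|v'-v\|\le\delta
\quad\Longrightarrow\quad \xi'\ne0,\ \ D(\rho,\xi',v')\le-\delta .
\end{equation}
\end{itemize}
If $G$ and $V$ are semialgebraic, then $\Gamma$ can be chosen to be a
polynomial.
\end{prop}

\begin{proof}
We may enlarge $P$ to a closed ball. Let $M(r)$ be the maximum of $|G|$ over
the set in (G1), and let $R(r)$ be one plus the infimum of all $R$ satisfying
\eqref{descent}. Both functions are non-decreasing. Call $\delta\in(0,1]$
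\emph{suitable} for $r\ge1$ if, whenever $1\le b\le r$ and
$1/r\le V(\xi)\le b$, some $v$ with $\|v\|\le R(b+1)$ satisfies \eqref{margin}.

Let $j\in[1,r+1]$ be an integer. By continuity, each point $\xi_0$ of the
compact set $\{1/r\le V\le j\}$ satisfies \eqref{margin} with some
$\|v\|\le R(j)$ and some $\delta=2\delta_0>0$. The same $v$ serves, with
$\delta=\delta_0$, at all points within distance $\delta_0$ of $\xi_0$. Passing
to finite subcovers and taking $j=\lceil b\rceil$, we find that suitable
numbers exist. They form an interval with left endpoint $0$, which can only
shrink as $r$ increases. Let $\delta(r)$ be half its length. Then
$\Gamma(r):=\max\{M(r),R(r+1),1/\delta(r)\}$ is a gauge, and so is every larger
non-decreasing function.

If $G$ and $V$ are semialgebraic, then $\Gamma$ is defined by a first-order
formula over the reals, and so is semialgebraic by the Tarski--Seidenberg
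theorem. A semialgebraic function of one variable is eventually bounded by a
power of that variable; see \cite[Chapter~2]{BCR} for both facts. Being
monotone, $\Gamma$ is therefore bounded on $[1,\infty)$ by some $Cr^N$.
\end{proof}

In Section~\ref{sec:fb}, we build from a descent function a feedback that
achieves the objective with every polarity. Section~\ref{sec:scalar} shows
that, for scalar systems, this hypothesis cannot be weakened.
Section~\ref{sec:funnel} gives a funnel version. It applies, without tuning and
with every polarity, to all systems that have a control direction in the sense
of~\cite{BIR25}.

\section{Feedback system}\label{sec:fb}
A \emph{tuning function} is a continuously differentiable
$\Lambda\colon\R_{\ge0}\to[1,\infty)$ with $\Lambda(0)=1$ and
$\Lambda'\ge\Lambda$. The smallest is $\Lambda=\exp$. Given $\Lambda$, put
$\ell(t):=\Lambda^{-1}(1+t)$, so that
\[
\ell(0)=0,\qquad 0<\dot\ell(t)\le\frac1{1+t},\qquad
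\ell(t)\to\infty\ \text{ as }t\to\infty .
\]
Define
\[
\Psi(\theta):=\big(\sin\theta,\sin(\theta^2),\dots,\sin(\theta^m)\big),\qquad
H(t,z):=z\,\Psi\big((1+t)^2\Lambda(z)\big).
\]
For a candidate $V$, the gain and the feedback are the continuous functions on
$\R_{\ge0}\times\R^n$ given by
\begin{equation}\label{h}
k(t,\xi):=V(\xi)\big(\Lambda(V(\xi))+\ell(t)\big),\qquad
h(t,\xi):=H(t,k(t,\xi)).
\end{equation}
The only measurement required is the scalar $V(x(t))$.

If $V$ is a descent function, we call $\Lambda$ \emph{dominant} for $(G,V)$ if
every $P$ has a gauge with
\[
r^2\,\Gamma(r+1)^2/\Lambda(r)\to0\quad\text{as }r\to\infty .
\]
Dominant functions exist, even for countably many pairs $(G,V)$ at once. To see
this, list as $\Gamma_1,\Gamma_2,\dots$ one gauge for each pair and each ball
$P$ with centre $0$ and integer radius. Then take $\Lambda(r)=e^r\lambda(r)$,
where $\lambda$ is smooth and non-decreasing, $\lambda(0)=1$, and
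$\lambda(i)\ge\max_{j\le i}\Gamma_j(i+2)^2$ for all $i\in\N=\{1,2,\dots\}$.
By Proposition~\ref{prop:gauge}, $\exp$ is dominant for every semialgebraic
pair.

\begin{thm}\label{thm:main}
Let $V$ be a descent function for \eqref{sys}, let $\Lambda$ be dominant for
$(G,V)$, and let $h$ be given by \eqref{h}. Then, for every polarity $\eta$,
the feedback $u(t)=\eta(t)h(t,x(t))$ achieves the control objective. Every
maximal solution satisfies
\[
\|u(t)\|\le C,\qquad V(x(t))\le\frac{C}{1+\ell(t)}\qquad\forall\,t\ge0,
\]
where $C$ depends on $x^0$, $p$ and $\eta$ only through upper bounds for
$|x^0|$, $|p|$ and $1/\tau$. If $G$ and $V$ are semialgebraic, then one may
take $\Lambda=\exp$.
\end{thm}

Everything will follow from a bound on the gain. Informally, the gain cannot
rise appreciably without the input passing close to a useful value, at which
point the rise is arrested. As the state moves on, that value may cease to be
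useful and the gain may slip upwards a little. The factor $(1+t)^2$ lowers the
arresting levels fast enough to make good these slips. The next three
propositions make this precise.

\begin{prop}\label{prop:dense}
If $c_0\ge2$ and $\|w\|\le1$, then there exists $c\in[c_0,c_0+4\pi]$ with
$\|\Psi(c)-w\|\le4\pi/c_0$.
\end{prop}

\begin{proof}
For $j=1,\dots,m$ in turn, choose $c_j\ge c_{j-1}$ with
$c_j^j-c_{j-1}^j\le2\pi$ and $\sin(c_j^j)=w_j$. For $1\le i\le j$ we have
$c_j^j-c_{j-1}^j\ge c_0^{j-i}(c_j^i-c_{j-1}^i)$, and so
$c_j^i-c_{j-1}^i\le2\pi c_0^{i-j}$. Summation over $j$ gives $c_m-c_0\le4\pi$
and $0\le c_m^i-c_i^i\le4\pi/c_0$ for each $i$. Take $c=c_m$.
\end{proof}

\begin{prop}\label{prop:ratchet}
Let $\eta$ be a polarity with dwell time $\tau$, let $A\ge1$, put
\[
\eps(s):=\frac{200A}{(1+s)\Lambda(A)},
\]
and assume that $\eps(0)\le\min\{1,\tau\}$. Let $z\colon[t_0,t_1]\to[A,A+1]$ be
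absolutely continuous, where $t_0\ge0$, and write $u(t):=\eta(t)H(t,z(t))$.
Assume that, for each $s\in[t_0,t_1]$, there exists $v$ with $\|v\|\le A$ such
that, for almost all $t\in[s,s+\eps(s)]\cap[t_0,t_1]$,
\begin{equation}\label{arrest}
\|u(t)-v\|\le\eps(s)\quad\Longrightarrow\quad\dot z(t)\le-\frac2{1+t}.
\end{equation}
Then $z(t_1)<z(t_0)+1$.
\end{prop}

\begin{proof}
Write $L:=\ln\Lambda$, so that $L'\ge1$, and
$\theta(t):=(1+t)^2\Lambda(z(t))$. Then
\begin{equation}\label{phase}
\ln\theta(t)=2\ln(1+t)+L(z(t)),
\end{equation}
and so the conclusion of \eqref{arrest} implies $\dot\theta(t)\le0$. Fix $s$
and a corresponding $v$, and put
\[
\eps:=\eps(s),\qquad\Theta:=(1+s)^2\Lambda(A),\qquad
J:=[s,s+\eps/4]\cap[t_0,t_1].
\]
On $J$ we have $\theta\ge\Theta\ge200A/\eps\ge200$.

We first bound the rise of $\theta$ on $J$. Let $[\alpha,\beta]\subset J$ be an
interval on whose interior $\eta$ has the constant value $E$. By
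Proposition~\ref{prop:dense}, there exists
$c\in[\theta(\alpha),\theta(\alpha)+4\pi]$ with
$\|\Psi(c)-Ev/z(\alpha)\|\le4\pi/\Theta$. Suppose that $\theta(t')>c$ for some
$t'\in[\alpha,\beta]$, and let $t\in[\alpha,t')$ be the last time before $t'$
at which $\theta(t)=c$. By \eqref{phase},
\[
|z(t)-z(\alpha)|\le|L(z(t))-L(z(\alpha))|
=\Big|\ln\frac{c}{\theta(\alpha)}-2\ln\frac{1+t}{1+\alpha}\Big|\le\frac\eps2,
\]
because both terms of the last difference lie in $[0,\eps/2]$. Therefore,
\[
\|EH(t,z(t))-v\|=\|z(t)\Psi(c)-Ev\|
\le\frac\eps2+\frac{4\pi(A+1)}{\Theta}<\eps .
\]
By continuity and \eqref{arrest}, $\theta$ is non-increasing on a right
neighbourhood of $t$, contrary to the choice of $t$. Hence
$\theta\le\theta(\alpha)+4\pi$ on $[\alpha,\beta]$. Since $J$ contains at most
one discontinuity of $\eta$, it follows that $\theta\le\theta(s)+8\pi$ on $J$.

Using \eqref{phase} again, we obtain
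\begin{equation}\label{slip}
L(z(t))-L(z(s))\le\frac{8\pi}{\Theta}-2\ln\frac{1+t}{1+s}
\qquad\forall\,t\in J.
\end{equation}
In particular, $z<z(s)+1$ on $J$. Moreover,
\[
2\ln\Big(1+\frac{\eps}{4(1+s)}\Big)\ge\frac{\eps}{4(1+s)}
=\frac{50A}{\Theta}>\frac{8\pi}{\Theta},
\]
and so \eqref{slip} gives $z(s+\eps/4)\le z(s)$ if $s+\eps/4\le t_1$.

Finally, set $s_0:=t_0$ and $s_{i+1}:=s_i+\eps(s_i)/4$. This sequence is
unbounded, since $\eps(\cdot)$ is bounded away from zero on bounded sets. If
$s_i$ is its last member in $[t_0,t_1]$, then $z(t_1)<z(s_i)+1\le z(t_0)+1$.
\end{proof}

\begin{prop}\label{prop:layer}
Let $V$ be a descent function, $\Gamma$ a gauge for $P$, and $\eta$ a polarity
with dwell time $\tau$. Let $b\ge\max\{2,1/\tau\}$ be such that
\begin{equation}\label{dom}
\Lambda(r)\ge200\,r^2\,\Gamma(r+1)^2\qquad\forall\,r\ge b,
\end{equation}
and put $A:=b\Lambda(b)-1$. Let $x\colon[0,\omega)\to\R^n$ solve \eqref{sys}
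for a $P$-valued perturbation and a measurable input which satisfies
\[
u(t)=\eta(t)h(t,x(t))\quad\text{whenever }A\le k(t,x(t))\le A+1 .
\]
If $k(0,x^0)\le A$, then $k(t,x(t))<A+1$ for all $t\in[0,\omega)$.
\end{prop}

\begin{proof}
Write $y(t):=V(x(t))$ and $z(t):=k(t,x(t))$. If the claim fails, then there is
an interval $[t_0,t_1]$ on which $A\le z\le A+1$, with $z(t_0)=A$ and
$z(t_1)=A+1$. We reach a contradiction by verifying the hypotheses of
Proposition~\ref{prop:ratchet}.

Since $b\ge2$, we have $A\ge\Lambda(b)\ge b$, and so \eqref{dom} gives
$\eps(0)\le1/A\le\min\{1,\tau\}$. On $[t_0,t_1]$ we have $y>0$ and
$y\Lambda(y)\le A+1=b\Lambda(b)$. Thus $y$ and $z$ are absolutely continuous
there and, by (G1),
\[
0<y\le b,\qquad\|u\|\le A+1,\qquad|\dot x|\le\Gamma(A+1)\ \text{ a.e.}
\]
Fix $s\in[t_0,t_1]$ and put $r:=\max\{b,\ell(s)\}$. Then $y(s)\ge1/r$, as
otherwise
\[
z(s)<\frac{\Lambda(b)+r}{r}\le\tfrac12\Lambda(b)+1\le A .
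\]
Let $v$ be provided by (G2) for $\xi=x(s)$. It satisfies
$\|v\|\le\Gamma(b)\le\Lambda(b)\le A$. With $\nu:=\max\{A,\ell(s)\}\ge r$,
inequality \eqref{dom} yields
\[
(1+s)\Lambda(A)=\Lambda(\ell(s))\Lambda(A)\ge\Lambda(\nu)
\ge200A\,\Gamma(A+1)\Gamma(r),
\]
that is, $\eps(s)\Gamma(A+1)\le1/\Gamma(r)$. Consequently,
$|x(t)-x(s)|\le1/\Gamma(r)$ for $t\in[s,s+\eps(s)]\cap[t_0,t_1]$. At almost
every such $t$ with $\|u(t)-v\|\le\eps(s)$, we infer from \eqref{margin} that
$\dot y\le-1/\Gamma(r)$. Since $\Lambda(y)+\ell=z/y\ge A/b$, it follows that
\[
\dot z=\big(\Lambda(y)+y\Lambda'(y)+\ell\big)\dot y+y\dot\ell
\le-\frac{A}{b\,\Gamma(r)}+\frac{b}{1+t}.
\]
Finally, $(1+t)A\ge\Lambda(\ell(s))\Lambda(b)\ge\Lambda(r)\ge b(b+2)\Gamma(r)$,
whence $\dot z\le-2/(1+t)$. This is \eqref{arrest}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $P$ be a ball containing the values of $p$. Since $\Lambda$ is dominant,
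Proposition~\ref{prop:layer} applies with any sufficiently large $b$. Hence
$k(t,x(t))<C:=b\Lambda(b)$ along every maximal solution. As $\|h\|\le k$ and
$(1+\ell)V\le k$, the two estimates follow. Because $V$ is proper and positive
definite, the solution is bounded, therefore global, and tends to zero.
\end{proof}

Proposition~\ref{prop:layer} constrains the input only on a single layer. By
nesting layers, we can replace knowledge of a descent function by knowledge of
a countable list that contains one.

\begin{cor}\label{cor:list}
Let $(V_j)$ be a sequence of candidates and $\Lambda$ a tuning function. There
is a continuous $h^*\colon\R_{\ge0}\times\R^n\to\R^m$ with the following
property. If $G$ is such that some $V_j$ is a descent function and $\Lambda$ is
dominant for $(G,V_j)$, then $u(t)=\eta(t)h^*(t,x(t))$ achieves the objective
for every polarity $\eta$.
\end{cor}

\begin{proof}
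We may assume that every member of the sequence recurs infinitely often. We
choose tuning functions $\Lambda_j\ge\Lambda$ and numbers $b_j\ge j$
recursively. Let $\ell_j,k_j,h_j$ be the functions associated with
$(V_j,\Lambda_j)$, and write $\cT_0:=\R_{\ge0}\times\{0\}$,
\[
A_j:=b_j\Lambda_j(b_j)-1,\quad
\cT_j:=\{k_j\le A_j+2\},\quad
\cS_j:=\cT_{j-1}\cup\big([0,j]\times\{|\xi|\le j\}\big).
\]
Once $\cT_{j-1}$ is fixed, the function
$w(t):=\sup\{V_j(\xi)\mid(t,\xi)\in\cS_j\}$ is bounded and tends to zero. For
$i\in\N$, pick $t_i$ with $w\le1/(i+1)$ on $[t_i,\infty)$. Multiplying
$\Lambda$ by a smooth non-decreasing function, we obtain a tuning function
$\Lambda_j\ge\Lambda$ with $\Lambda_j(i)\ge1+t_i$ for all $i\in\N$. If
$i\le\ell_j(t)<i+1$, then $t\ge t_i$ and so $w(t)\ell_j(t)\le1$. Hence $k_j$ is
bounded on $\cS_j$, and we choose $b_j\ge j$ so large that $k_j<A_j-1$ on
$\cS_j$. In particular, $\cT_{j-1}\subset\cS_j\subset\cT_j$.

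Let $\zeta\colon\R\to[0,1]$ be continuous, equal to $1$ on $[0,1]$ and to $0$
outside $(-1,2)$, and set
\[
h^*:=\sum_{j\in\N}\zeta(k_j-A_j)\,h_j .
\]
The $j$th term vanishes outside $\cT_j\setminus\cS_j$. Therefore the sum is
locally finite, $h^*$ is bounded on each $\cT_j$, and $h^*=h_j$ on
$\{A_j\le k_j\le A_j+1\}$. Given $G$, $x^0$, $p$ and $\eta$, the hypotheses of
Proposition~\ref{prop:layer} hold for $(V_j,\Lambda_j,b_j)$ whenever $j$ is a
sufficiently large index of the descent function in question. The graph of
every maximal solution then lies in $\cT_j$, and the claim follows.
\end{proof}

\section{Scalar systems: necessity}\label{sec:scalar}
Throughout this section, $n=1$ and $h$ is formed with $V=|\cdot|$.

\begin{thm}\label{thm:iff}
For a scalar system \eqref{sys}, the following are equivalent.
\begin{itemize}
\item[\rm(a)] For some continuous $\kappa\colon\R_{\ge0}\times\R\to\R^m$, the
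feedback $u(t)=\kappa(t,x(t))$ achieves the objective.
\item[\rm(b)] $|\cdot|$ is a descent function.
\item[\rm(c)] For some tuning function, $u(t)=\eta(t)h(t,x(t))$ achieves the
objective for every polarity~$\eta$.
\end{itemize}
If $G$ is Lipschitz in $\xi$ on each compact set, then the equivalence persists
when {\rm(a)} is required only for bounded continuous perturbations.
\end{thm}

\begin{proof}
Theorem~\ref{thm:main} shows that (b) implies (c), which plainly implies (a).
Assume (a), and suppose that (b) fails for some $P$ and $r$. We may take $P$ to
be a closed ball. Put $g(\xi,v):=\max_{\rho\in P}G(\rho,\xi,v)$, a continuous
function. After replacing $x$ by $-x$ if necessary, we have
\begin{equation}\label{fail}
\forall\,R\ge0\ \ \exists\,\xi_R\in(0,r]:\quad
g(\xi_R,v)\ge0\ \text{ whenever }\|v\|\le R .
\end{equation}

Let $x$ be the pointwise largest solution of $\dot x=g(x,\kappa(t,x))$,
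$x(0)=r$, continued to a maximal interval; see \cite[Chapter~III]{Har}.
Choosing a maximizer $p(t)\in P$ measurably (Filippov's lemma~\cite{Fil}), we
see that $x$ is a maximal solution of the closed-loop system. By (a), it is
global, tends to zero, and satisfies $\|\kappa(t,x(t))\|\le R-1$ for some $R$.
Let $t_1$ be the last time at which $x=\xi_R$. For $t$ near $t_1$ we have
$\|\kappa(t,\xi_R)\|\le R$, and so the constant $\xi_R$ is a subsolution there,
by \eqref{fail}. A subsolution does not exceed the largest solution with the
same initial value \cite[Theorem~III.4.1]{Har}. Thus $x\ge\xi_R$ on a right
neighbourhood of $t_1$, a contradiction.

Now assume the Lipschitz condition, and assume (a) only for continuous $p$. We
approximate the preceding choice of perturbation. Let $X:=[0,r+1]$, let
$\Pi\colon\R\to X$ be the nearest-point map, and put
$U_j:=\kappa([0,j]\times X)$. Let $(L_j)$ be a non-decreasing sequence such
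that $L_j$ is a Lipschitz constant for $G$, with respect to $\xi$, on
$P\times X\times U_j$. For a closed-loop solution, define
\[
d(t):=g(x(t),u(t))-\dot x(t)\ge0\ \text{ if }x(t)\in X,\qquad
d(t):=0\ \text{ otherwise.}
\]
We construct a continuous $P$-valued $p$ and a solution, with $x(0)=r+1$, such
that
\begin{equation}\label{defect}
\int_{j-1}^jd(t)\,\mathrm dt\le3^{-j}e^{-jL_j}\qquad\forall\,j\in\N .
\end{equation}
Start from any $p(0)\in P$. Having reached time $j-1$, divide $[j-1,j]$ into
$N$ equal parts. At the left endpoint $s$ of each part, select $\rho\in P$
which maximizes $G(\rho,\Pi x(s),\kappa(s,\Pi x(s)))$. Move $p$ affinely to
$\rho$ in time $N^{-2}$, hold it there, and continue the solution to the end of
the part. No escape occurs, since holding $p$ for ever would give a
perturbation covered by (a). On $[j-1,j]$, the function $\Pi x$ has the
Lipschitz constant $M_j:=\max_{P\times X\times U_j}|G|$, whatever the value of
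$N$. By uniform continuity, $d$ is uniformly small for large $N$, except on a
set of measure $1/N$ on which $d\le2M_j$. Hence \eqref{defect} holds if $N$ is
large enough.

The resulting solution tends to zero, with $\|u\|\le R$ for some $R$. Let $t_1$
be the first time at which $x=\xi_R$, and $t_0$ the last earlier time at which
$x=r+1$. Write $L(t):=L_j$ for $t\in[j-1,j)$ and $W(t):=\exp\int_0^tL$. By
\eqref{fail}, we have $\dot x\ge-L\,(x-\xi_R)-d$ on $[t_0,t_1]$. Together with
\eqref{defect}, this gives the contradiction
\[
0=W(t_1)\big(x(t_1)-\xi_R\big)
\ge W(t_0)(r+1-\xi_R)-\int_0^\infty W(t)d(t)\,\mathrm dt\ge1-\tfrac12 .
\qedhere
\]
\end{proof}

Theorems~\ref{thm:main} and~\ref{thm:iff} combine to give a statement in which
nothing remains to be chosen.

\begin{cor}\label{cor:univ}
Let $n=m=1$ and let $G$ be continuous and semialgebraic, for instance a
polynomial. If some continuous feedback on $\R_{\ge0}\times\R$ achieves the
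objective, then so does each of the two feedbacks
\begin{equation}\label{univ}
u(t)=\pm\,z(t)\sin\big((1+t)^2e^{z(t)}\big),\qquad
z(t)=|x(t)|\big(e^{|x(t)|}+\ln(1+t)\big).
\end{equation}
\end{cor}

For general continuous $G$, the feedback depends on the system through
$\Lambda$. The next two propositions show that this dependence serves only to
keep the state and the input bounded, and that some such dependence is
unavoidable.

\begin{prop}
Let $|\cdot|$ be a descent function for the scalar system \eqref{sys}. For
every tuning function and every polarity, each bounded maximal solution under
$u(t)=\eta(t)h(t,x(t))$ tends to zero.
\end{prop}

\begin{proof}
Such a solution is global. By symmetry, it suffices to exclude the case
$\xi^*:=\limsup_{t\to\infty}x(t)>0$. Let $P$ contain the values of $p$. Choose
$v$ and $\delta\in(0,\xi^*)$ such that $G(\rho,\xi,v')\le-\delta$ for
$\rho\in P$, $\xi\in X:=[\xi^*-\delta,\xi^*+\delta]$ and $\|v'-v\|\le\delta$.
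Put $z(t):=k(t,x(t))$. For almost all large $t$ with $x(t)\in X$ and
$\|u(t)-v\|\le\delta$, we have
\[
\dot z(t)\le-\delta+\frac{\xi^*+\delta}{1+t}\le-\frac2{1+t}.
\]
Also, $k(t,\cdot)\to\infty$ uniformly on $X$, and $A/\Lambda(A)\to0$ as
$A\to\infty$. By Proposition~\ref{prop:ratchet}, there exists $t^*$ such that
$z$ cannot rise by $1$ on any interval in $[t^*,\infty)$ throughout which
$x\in X$. In particular, $x$ does not remain in $X$ on a half-line. By the
definition of $\xi^*$, there are then arbitrarily late intervals $[t_0,t_1]$ on
which $x$ passes within $X$ from $\xi^*-\delta$ to $\xi^*-\delta/2$. On these,
$z(t_1)-z(t_0)\ge\ell(t_0)\delta/2$, which eventually exceeds $1$. This is a
contradiction.
\end{proof}

\begin{prop}\label{prop:no}
Let $n=m=1$. For every continuous $\kappa\colon\R_{\ge0}\times\R\to\R$, there
is a bounded continuous $G$, independent of $\rho$ and with descent function
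$|\cdot|$, for which $u(t)=\kappa(t,x(t))$ does not achieve the objective.
\end{prop}

\begin{proof}
Suppose first that $|\kappa|\le R$ on some strip $\R_{\ge0}\times(0,r]$. Take
\[
G(\rho,\xi,v):=-\tanh(\xi)\min\{1,\max\{0,|v|-R\}\}.
\]
The input $v=R+1$ shows that $|\cdot|$ is a descent function, but $x\equiv r$
solves the closed-loop system.

Otherwise, since $\kappa$ is bounded on compact sets, we may start from
$(t_0,\xi_0)=(0,1)$ and choose $t_j\ge t_{j-1}+1$ and
$\xi_j\in(0,\xi_{j-1}/2]$ with $|\kappa(t_j,\xi_j)|\ge j$. The slopes of the
chords joining successive points are negative and tend to zero. Hence there is
a continuously differentiable $x$ with $x(t_j)=\xi_j$, $\dot x<0$ and
$\dot x(t)\to0$. Define $f$ on $(0,1]$ by $f(x(t)):=\dot x(t)$, and extend it
to a continuous odd function which is constant on $[1,\infty)$. For
$G(\rho,\xi,v):=f(\xi)$, the function $|\cdot|$ is a descent function and $x$
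is a closed-loop solution with unbounded input.
\end{proof}

\section{Prescribed transient behaviour}\label{sec:funnel}
Under Definition~\ref{def:descent} alone, a system may be incapable of any
given rate of decay. If it is able to outrun a funnel boundary, then the funnel
gain of~\cite{BIR25} may be used in place of $k$.

Let $n$ be arbitrary. Let $\varphi\colon\R_{\ge0}\to\R_{\ge0}$ be continuously
differentiable and vanish exactly at $0$. Assume that $\psi:=1/\varphi$ and
$\dot\psi$ tend to zero as $t\to\infty$, and set
$\psi(\infty)=\dot\psi(\infty):=0$. This covers the functions used
in~\cite{BIR25}, which are bijections with $0\le\dot\varphi\le c(1+\varphi)$.
On $\cF:=\{(t,\xi)\in\R_{\ge0}\times\R^n\mid\varphi(t)|\xi|<1\}$, define
\[
h_\varphi(t,\xi):=H\Big(T(t),\frac1{1-\varphi(t)|\xi|}\Big),\qquad
T(t):=\int_0^t(1+\varphi(s))\,\mathrm ds .
\]

\begin{thm}\label{thm:funnel}
Assume that, for every $P$, every $t\in(0,\infty]$ and every unit vector $e$,
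\begin{equation}\label{outrun}
\inf_{v\in\R^m}\ \max_{\rho\in P}\,\langle e,G(\rho,\psi(t)e,v)\rangle
<\dot\psi(t).
\end{equation}
If $n=1$, let $\Lambda$ be any tuning function. If $n>1$, assume in addition
that $rM(r+1)/\Lambda(r)\to0$ as $r\to\infty$ for every $P$, where
$M(r):=\max\{|G(\rho,\xi,v)|\mid\rho\in P,\ |\xi|\le r,\ \|v\|\le r\}$.
Then, for every polarity, $u(t)=\eta(t)h_\varphi(t,x(t))$ achieves the
objective, and every maximal solution satisfies
$\sup_{t\ge0}\varphi(t)|x(t)|<1$.
\end{thm}

\begin{proof}
Let $x\colon[0,\omega)\to\R^n$ be a maximal solution, let $P$ contain the
values of $p$, and fix $a\in(0,\omega)$. The function
\[
F(t,e,\sigma,v):=\max_{\rho\in P}\,\langle e,G(\rho,\sigma\psi(t)e,v)\rangle
-\sigma\dot\psi(t)
\]
is continuous on $[a,\infty]\times S^{n-1}\times[0,1]\times\R^m$. By
\eqref{outrun} and compactness of $[a,\infty]\times S^{n-1}$, there exist $R>0$
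and $\delta\in(0,\frac12)$ with the following property. For each $s\ge a$ and
$e_0\in S^{n-1}$, some $v$ with $\|v\|\le R$ satisfies
\begin{equation}\label{Fneg}
F(t,e,\sigma,w)\le-\delta\quad\text{if }\ t\in[s,s+\delta],\ \
|e-e_0|\le\delta,\ \ \sigma\ge1-\delta,\ \ \|w-v\|\le\delta .
\end{equation}

Put $\sigma:=\varphi|x|$ and $z:=1/(1-\sigma)$, and suppose that $z$ is
unbounded. Let $A$ exceed each of $R$, $1/\delta$, $\max_{[0,a]}z$ and
$\sup_{[a,\infty)}\psi$. There is an interval $[t_0,t_1]\subset(a,\omega)$ on
which $z$ passes from $A$ to $A+1$ within $[A,A+1]$. On this interval
$\sigma\ge1-\delta$, and we put $e:=x/|x|$. Take $T$ as the independent
variable, which does not reduce the dwell time. Almost everywhere,
\[
\frac{\mathrm dt}{\mathrm dT}\le1,\qquad
\Big|\frac{\mathrm de}{\mathrm dT}\Big|
\le\frac{\varphi\,|\dot x|}{\sigma(1+\varphi)}\le2M(A+1),\qquad
\frac{\mathrm dz}{\mathrm dT}\le\frac{z^2\varphi}{1+\varphi}\,F(t,e,\sigma,u).
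\]
If $n=1$, then $e$ is constant. Let
$\gamma:=\inf_{[a,\infty)}\varphi/(1+\varphi)>0$. For sufficiently large $A$,
the number $\eps(0)=200A/\Lambda(A)$ is at most $\min\{\delta,\tau\}$, we have
$\gamma\delta A^2\ge2$ and, if $n>1$, also $2M(A+1)\eps(0)\le\delta$. Then
neither $t$ nor $e$ varies by more than $\delta$ while $T$ increases by
$\eps(0)$, and so \eqref{Fneg} yields \eqref{arrest} in the variable $T$. This
contradicts Proposition~\ref{prop:ratchet}.

Therefore $z$ is bounded. Hence $u$ is bounded and $\sup\varphi|x|<1$. If
$\omega$ were finite, then the graph of $x$ would lie in a compact subset of
$\cF$. Thus $\omega=\infty$ and $|x(t)|<\psi(t)\to0$.
\end{proof}

By \eqref{high}, a control direction makes the left-hand side of \eqref{outrun}
equal to $-\infty$. We therefore obtain the conclusions of
\cite[Proposition~2.1 and Corollary~2.2]{BIR25}, for the feedback $h_\varphi$,
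without requiring the direction to be either known or non-unique.

\begin{cor}
Let $n=m=1$, and form $h_\varphi$ with any tuning function. If \eqref{sys} has
a control direction, then $u(t)=h_\varphi(t,x(t))$ and
$u(t)=-h_\varphi(t,x(t))$ both achieve the objective, with
$\sup_{t\ge0}\varphi(t)|x(t)|<1$ along every maximal solution.
\end{cor}

\section{Examples: efficacy of both polarities without high gain}
First, take the polynomial system
\[
\dot x=x\big((u-1)^2-(x-1)\big)\big((u+1)^2+(x-2)\big),
\]
a standard example of an obstruction to continuous feedback; see~\cite{Son}.
At $x=1$ the right-hand side is bounded below in $u$, and so there is no
control direction. No continuous time-invariant feedback achieves the
objective: its graph over $(0,\infty)$ would have to lie in one of the disjoint
open sets $\{(v-1)^2<\xi-1\}$ and $\{(v+1)^2<2-\xi\}$, and neither of these
extends over all $\xi>0$. However, the choice $v=1$ for $\xi>1$ and $v=-1$ for
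$\xi\le1$ shows that $|\cdot|$ is a descent function. By
Theorem~\ref{thm:main}, both feedbacks \eqref{univ} achieve the objective.

Next, let
\[
\dot x=-2x|x|+\tfrac12\sin p+\sin u,\qquad\varphi(t)=t .
\]
The effect of the input is bounded, so again there is no control direction.
Choosing $\sin v=-e$ shows that the left-hand side of \eqref{outrun} is at most
$-2t^{-2}-\frac12$, which is less than $\dot\psi(t)=-t^{-2}$. By
Theorem~\ref{thm:funnel}, each of $\pm h_\varphi$ ensures $|x(t)|<1/t$ for all
$t>0$, with bounded input.

Lastly, consider a planar vehicle whose only input is its heading:
\[
\dot x=\begin{pmatrix}\cos u\\ \sin u\end{pmatrix}+\frac{p}{1+|p|},
\qquad n=q=2,\quad m=1 .
\]
Take $V=|\cdot|$ and write $c:=1+\max_{\rho\in P}|\rho|$. Heading towards the
origin, with $|v|\le\pi$, gives $D\le-1/c$. If $|\xi|\ge1/r$, then changes of
size $\delta<1/r$ in $\xi$ and $v$ alter $D$ by at most $(4r+1)\delta$. Hence
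$\Gamma(r)=6cr$ is a gauge and $\exp$ is dominant. Both feedbacks \eqref{univ}
therefore make the vehicle converge to the origin, using only its distance from
that point.

\section{Discussion}
The closest work is~\cite{BIR25}, together with its precursor~\cite{BIR21}. The
latter treats multivariable functional differential equations of any order, and
accommodates an unknown sign by means of a surjective probing function, in the
tradition of Nussbaum~\cite{Nus}; see also the survey~\cite{BIRsurvey}. Both
papers assume a high-gain property. Theorem~\ref{thm:main} removes that
assumption for systems of the form \eqref{sys}, and Theorem~\ref{thm:iff}
identifies the exact condition in the scalar case. We do not treat the
unmeasured internal dynamics or the tracking problem of~\cite{BIR21}.

That time-varying continuous feedback overcomes the obstructions present in
dimension one was discovered by Sontag and Sussmann~\cite{SS}. Their
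construction is for a known, unperturbed system. By contrast, \eqref{univ}
contains no system data.

Several ingredients of \eqref{h} have antecedents. Drakunov~\cite{Dra} dealt
with an uncertain control direction through a periodic switching function,
which creates many parallel sliding surfaces. Drifting families of such
surfaces appear in the sliding-mode optimization of Drakunov and
\"Ozg\"uner~\cite{DO}. The level sets of $\theta$ in
Proposition~\ref{prop:ratchet} are a continuous counterpart of these surfaces.
Oscillatory feedback that reads only a control Lyapunov function is due to
Scheinker and Krsti\'c~\cite{SK}, who obtained semiglobal practical stability
for control-affine systems. Scheinker and Scheinker~\cite{SchS} extended this
to odd input nonlinearities. Related schemes with asymptotic convergence are
given in~\cite{GZE} and, with growing gains and frequencies, in~\cite{YDK}.
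These extremum-seeking results rest on averaging. The argument of
Section~\ref{sec:fb} does not, which is why it needs no smoothness or symmetry
of $G$ in the input.

The nested layers in Corollary~\ref{cor:list} draw on two earlier ideas. One is
M{\aa}rtensson's search through a countable set of controllers~\cite{Mar}. The
other is the interpolation of feedback laws by which Ho-Mock-Qai and
Dayawansa~\cite{HD} simultaneously stabilize countable families of known
systems.

\section{Conclusion}
For scalar systems, the existence of a feedback that succeeds with both
polarities is no more restrictive than the existence of a successful continuous
feedback: each is equivalent to $|\cdot|$ being a descent function. In higher
dimensions we have shown that a descent function is sufficient, and we make no
claim of necessity. As in~\cite{BIR25}, the objective is convergence with
bounded input, and Lyapunov stability is not asserted. The feedbacks oscillate
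ever faster and presuppose exact measurements, so the results describe what is
attainable in principle and are not offered as a practical design.

\end{document}
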